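\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{Impulse control with additive random jumps and changes of technology: the loss caused by a small cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper determines how much a firm loses to small intervention costs when it can choose the law of its jumps but not their outcome. We start from the model of R. Amami \cite{Am}. The state consists of a technology $\xi_t$, taken from a finite set, and a position $Y_t\in\R^d$; for $d=1$, the position is the logarithm of the value of the firm. Between impulses, $Y$ is a diffusion whose coefficients depend on the technology. At a time $\tau_n$ the firm pays $\kappa c(r_n)$ and selects the joint law $r_n$ of its next technology and of the jump of $Y$. A strategy earns
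\begin{equation}\label{gain}
\E\Big[\int_0^\infty e^{-\beta t}f(\xi_t,Y_t)\,dt-\kappa\sum_{n\ge0}e^{-\beta\tau_n}c(r_n)\Big].
\end{equation}
The \emph{loss} $\ell_\kappa$ is the difference between the ideal gain $\sup f/\beta$ and the supremum of (\ref{gain}). In the classical models, where a jump lands exactly where it is aimed, the loss has order $\kappa^{1/2}$ in every dimension.

Our main contribution is the law that replaces this one when the jumps are random. We assume that the jump laws do not depend on the position, and that they form a compact family of positive continuous densities with a polynomial tail bound. The coefficients and the profit are bounded. The profit has finitely many nondegenerate maxima and stays away from its maximum at infinity. Let $G_n$ be the largest expected number of visits to a unit cube that can be obtained in $n$ steps by the jumps alone. We prove (Theorem \ref{main}) that
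\begin{equation}\label{order}
\ell_\kappa\asymp \big(G_{\lceil1/\kappa\rceil}\big)^{-2/(d+4)}\qquad(\kappa\to0).
\end{equation}
Thus the loss vanishes with the cost if and only if $G_n\to\infty$, which is a recurrence property of the controlled jumps. Since $G_n\le n$, no such family of jumps attains the classical rate, however concentrated its densities are.

If $G_n\asymp n$, or if $G_n\to\infty$ and the profit has a limit at infinity, we also obtain the exact constant in (\ref{order}) and describe the optimal strategy (Theorem \ref{strategy}). The firm waits inside explicit small ellipsoids around the maxima. After rescaling, its position has a parabolic density on each of them.

For Gaussian jumps $\mathcal N(m,I)$, with $m$ chosen in a compact convex set $D$, we obtain the following orders. The case $d=1$ contains the jumps used in \cite{Am}.
\begin{center}
\begin{tabular}{ll}
\hline
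Available means & Loss\\
\hline
$0$ in the interior of $D$ & $\kappa^{2/(d+4)}$\\
$d=1$, and $0$ is an endpoint of $D$ & $\kappa^{1/5}$\\
$d=2$, $D=[0,1]^2$ & $\kappa^{1/9+o(1)}$\\
$d=2$, $D=\{0\}$ & $(\log(1/\kappa))^{-1/3}$\\
$0\notin D$, or $d\ge3$ and $D=\{0\}$ & does not tend to $0$\\
\hline
\end{tabular}
\end{center}

The general theory of impulse control is due to A. Bensoussan and J.L. Lions \cite{BL}, M. Robin \cite{Ro}, and J.P. Lepeltier and B. Marchal \cite{LM}, who already allow random jumps. R. Korn \cite{Ko} studies interventions with random consequences by quasi-variational inequalities. K.L. Helmes, R.H. Stockbridge and C. Zhu \cite{HSZ} construct the controlled process for such interventions. H. Cao, Y. Dong and Z. Yang \cite{CDY} randomize impulses on purpose, in order to regularize the problem.

A. Dixit \cite{Di} showed that a fixed cost $\kappa$ creates an inaction region of width $\kappa^{1/4}$. B. {\O}ksendal \cite{Ok} and M. Basei \cite{Ba} study the sensitivity of the value to a small fixed cost. The multidimensional problem was treated formally by C. Atkinson and P. Wilmott \cite{AW} and rigorously by A. Altarovici, J. Muhle-Karbe and H.M. Soner \cite{AMS}. J. Cai, M. Rosenbaum and P. Tankov \cite{CRT} derive asymptotic lower bounds for general tracking problems from occupation measures. In these works on small costs the jumps are exact. We know of no earlier result of the form (\ref{order}).

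With exact jumps, the limit problem is local. With random jumps it is not: almost every attempt to reach the small inaction region fails, and the following attempts may carry the firm far away. Our main tool is Proposition \ref{rigid}. It shows that the value of intervening varies by only $O(1/G_{\lceil1/\kappa\rceil})$ over a unit distance. This separates the problem into an optimal stopping problem near each maximum and a problem for the jumps alone. We take the solution of the first from \cite{AW,AMS}, and the use of rescaled occupation measures from \cite{CRT}. The second is measured by a ratio of reward to cost, in the spirit of J.C. Gittins \cite{Gi}.

Section 2 gives the model and the three hypotheses. Section 3 establishes the optimality criteria and studies the two auxiliary problems. Section 4 contains the main theorems and the examples. Section 5 compares our hypotheses with those of earlier work.

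\section{Modelling}

Let $U$ be the finite set of technologies, and write $z=(i,x)$ for a point of $U\times\R^d$. Let $W$ be a $d$-dimensional Brownian motion. Without impulses, the state $Z_t=(\xi_t,Y_t)$ keeps its technology and satisfies
\begin{equation}\label{sde}
dY_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t .
\end{equation}
Its generator is $L=\frac12\tr(\sigma\sigma^{T}D^2)+b\cdot\nabla$.

\medskip
\noindent\textbf{Hypothesis 1:} The functions $b$ and $\sigma$ are bounded, and Lipschitz in $x$.
\medskip

In technology $i$ the firm chooses its actions in a nonempty compact metric space $M_i$. An action $r$ costs $\kappa c(r)$, where $0<\kappa\le1$. It leads to technology $j$ with probability $a^r_j$, and the jump then has density $p^r_j$. For a bounded Borel function $u$ we put
\[
K_ru(i,x)=\sum_{j\in U}a^r_j\int u(j,x+y)\,p^r_j(y)\,dy .
\]

\noindent\textbf{Hypothesis 2:}\\
(i) The maps $r\mapsto a_j^r$, $r\mapsto c(r)$ and $(r,y)\mapsto p^r_j(y)$ are continuous, and $c_0=\min c>0$.\\
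(ii) There are $C,\eps_0>0$ such that $0<p_j^r(y)\le C(1+|y|)^{-d-1-\eps_0}$ for all $r,j,y$.\\
(iii) There are actions $r(i)\in M_i$ such that the matrix $(a^{r(i)}_j)_{i,j\in U}$ is irreducible.
\medskip

By dominated convergence, $K_ru(z)$ is continuous in $(z,r)$ for every bounded Borel $u$.

\begin{exmp}\label{gauss}
Let $D\subset\R^d$ be compact and convex. An action consists of a mean $m\in D$ and one of finitely many laws for the next technology, subject to (iii). The jump has law $\mathcal N(m,I)$, and $c$ is any positive continuous function. In the last example of \cite{Am}, $d=1$, each impulse exchanges two technologies, and a jump $\Delta$ costs $1-1/(1+\Delta^2)$. Only the mean of this cost enters (\ref{gain}), and we take it as $c(r)$.
\end{exmp}

Let $(\Theta_n)_{n\ge0}$ be independent uniform variables, independent of $W$. Let $\mathcal F^n$ be the usual filtration of $W$, enlarged at time $0$ by $\Theta_0,\dots,\Theta_{n-1}$.

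\begin{defn}
An admissible strategy from $z$ is a sequence $\alpha=(\tau_n,r_n)_{n\ge0}$ of the following kind. Put $\tau_{-1}=0$ and $Z^0=z$. From time $\tau_{n-1}$ the state follows (\ref{sde}), starting at $Z^n$, until an $\mathcal F^n$-stopping time $\tau_n\in[\tau_{n-1},\infty]$. An available $\mathcal F^n_{\tau_n}$-measurable action $r_n$ is then applied. Its outcome is a Borel function of $(r_n,\Theta_n)$ with the prescribed law, and gives the new state $Z^{n+1}$. We require $\tau_n\to\infty$ almost surely.
\end{defn}

Several impulses may take place at the same instant. We fix $\beta>0$, use the convention $e^{-\beta\infty}=0$, and put $h=\sup f-f$,
\[
H_-=\frac1\beta\,\liminf_{|x|\to\infty}\ \min_i h(i,x),\qquad
H_+=\frac1\beta\,\min_i\ \limsup_{|x|\to\infty}h(i,x).
\]
These two numbers bound the loss of a firm that stays far away. They are equal if each $f(i,\cdot)$ has a limit as $|x|\to\infty$.

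\medskip
\noindent\textbf{Hypothesis 3:} The profit $f$ is bounded and continuous, and $H_->0$. The function $h$ has finitely many zeros $z_k=(i_k,x_k)$, called the peaks. At each of them
\[
h(i_k,x_k+y)=y^TQ_ky+o(|y|^2),
\]
and the matrices $Q_k$ and $\Sigma_k=\sigma\sigma^T(z_k)$ are positive definite.

\begin{defn}
The loss of a strategy from $z$ is
\[
J_\kappa(\alpha)=\E\Big[\int_0^\infty e^{-\beta t}h(Z_t)\,dt+\kappa\sum_ne^{-\beta\tau_n}c(r_n)\Big],
\]
and $\ell_\kappa(z)=\inf_\alpha J_\kappa(\alpha)$. The occupation law of $\alpha$ is the probability $\nu^\alpha=\beta\int_0^\infty e^{-\beta t}\,\mathbb P(Z_t\in\cdot)\,dt$.
\end{defn}

The three hypotheses are in force throughout. Constants $C$ never depend on $\kappa$, and $\asymp$ means that the ratio lies between two positive constants. We fix disjoint neighbourhoods $N_k=\{i_k\}\times\{|x-x_k|<\eta_0\}$ on which $h\ge C^{-1}|x-x_k|^2$. Outside their union, $h\ge C^{-1}$.

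\section{Optimality criteria}

\subsection{Dynamic programming}

Define
\[
\M u(i,x)=\min_{r\in M_i}\big(\kappa c(r)+K_ru(i,x)\big),\qquad
T\psi(z)=\inf_\tau\E_z\Big[\int_0^\tau e^{-\beta t}h(Z_t)\,dt+e^{-\beta\tau}\psi(Z_\tau)\Big],
\]
where $Z$ is uncontrolled and $\tau\le\infty$ is a stopping time. We use a classical fact on optimal stopping \cite{Ro,Sh}. If $\psi$ is bounded and continuous, so is $T\psi$. The process $e^{-\beta t}T\psi(Z_t)+\int_0^te^{-\beta s}h(Z_s)\,ds$ is a submartingale, and it is a martingale until $Z$ enters $\{T\psi=\psi\}$. The next proposition is also standard.

\begin{pro}\label{dp}
1. The function $\ell_\kappa$ is continuous, $0\le\ell_\kappa\le\|h\|_\infty/\beta$, and $\ell_\kappa=T\M\ell_\kappa\le\M\ell_\kappa$.\\
2. An optimal strategy $\widehat\alpha_\kappa$ waits in $C_\kappa=\{\ell_\kappa<\M\ell_\kappa\}$, and outside $C_\kappa$ applies an action that attains $\M\ell_\kappa$.\\
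3. Let $w$ be bounded and of class $C^2$ with bounded derivatives, and let $w\le\M w$. For every strategy from $z$,
\begin{equation}\label{verif}
\beta J_\kappa(\alpha)\ge\beta w(z)+\int(h+Lw-\beta w)\,d\nu^\alpha .
\end{equation}
\end{pro}

\begin{pf}
Let $u$ and $g$ be bounded and continuous, with $u\le\M u$. Suppose that $e^{-\beta t}u(Z_t)+\int_0^te^{-\beta s}g(Z_s)\,ds$ is a submartingale for the uncontrolled process. Optional stopping and induction give, for every strategy,
\begin{equation}\label{induc}
u(z)\le\E\Big[\int_0^{\tau_n}e^{-\beta t}g(Z_t)\,dt+\kappa\sum_{l\le n}e^{-\beta\tau_l}c(r_l)+e^{-\beta\tau_n}u(Z^{n+1})\Big].
\end{equation}
Taking $u=w$, $g=\beta w-Lw$ and $n\to\infty$ proves 3.

The sequence $u_0=\|h\|_\infty/\beta$, $u_{n+1}=T\M u_n$ decreases to a function $u\ge0$. Decreasing limits commute with infima, so $u=T\M u$. Since $\M u$ is continuous, so is $u$, and (\ref{induc}) with $g=h$ gives $u\le\ell_\kappa$. For the strategy in 2, built from $u$ and a Borel choice of minimizers, (\ref{induc}) is an equality. Hence $\kappa c_0\,\E\sum e^{-\beta\tau_n}\le u(z)$. This strategy is therefore admissible, and its loss is at most $u(z)$.
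\end{pf}

\subsection{Properties of the jump chain}

We now remove the diffusion and the discount.

\begin{defn}
A burst is a controlled chain $Z_n=(\zeta_n,Y_n)$, $n\ge0$, together with a stopping time $N$ of finite mean. The initial state is arbitrary, the action $r_n\in M_{\zeta_n}$ is a Borel function of $(Z_0,\dots,Z_n)$, and $Z_{n+1}$ has conditional law $K_{r_n}(Z_n,\cdot)$. The price of the burst is $\Pi=\E\sum_{n<N}c(r_n)$. For $H>0$ and a bounded Borel function $R(z,r)\ge0$, put
\[
\|R\|_H=\sup_{\text{bursts}}\ \frac{\E\sum_{n<N}R(Z_n,r_n)}{H+\kappa\Pi}.
\]
Let $B=[0,1)^d$ and $G=G(\kappa)=\|\1_{U\times B}\|_1$. Finally, $G_n$ is the supremum of $\E\sum_{l<n}\1_B(Y_l)$ over all controlled chains.
\end{defn}

The index $\|\cdot\|_H$ depends on $\kappa$. It is monotone, subadditive and positively homogeneous. It is also invariant under translations, because a translate of a burst is a burst. Consequently
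\begin{equation}\label{elem}
\|R\|_H\le C_H\,G\sum_{l\in\mathbb Z^d}\ \sup_{x\in l+B,\,i,\,r}R,\qquad
\|R\|_{H'}\le\|R\|_H\le\frac{H'}H\|R\|_{H'}\quad(H\le H').
\end{equation}

\begin{lem}\label{blocks}
We have $G\le1/(c_0\kappa)$ and $G\asymp G_{\lceil1/\kappa\rceil}$.
\end{lem}

\begin{pf}
The first bound follows from $\Pi\ge c_0\E N$. Put $n=\lceil1/\kappa\rceil$. Bursts with $N=n$ give $G_n\le CG$. Conversely, cut a burst into blocks of $n$ steps. The mean number of blocks that are started is at most $1+\E N/n$. The mean number of visits is therefore at most $G_n(1+\E N/n)\le CG_n(1+\kappa\Pi)$.
\end{pf}

\begin{lem}\label{dual}
1. Let $u$ be bounded and Borel, and suppose that $u(z)+R(z,r)\le\kappa c(r)+K_ru(z)$ for all $z,r$. Then every burst satisfies $\E\sum_{n<N}R(Z_n,r_n)\le\osc u+\kappa\Pi$.\\
2. If $R$ is continuous and $\|R\|_H\le1$, there is a Borel function $F$ with $0\le F\le H$ and
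\begin{equation}\label{bell}
F(z)=\max\Big\{0,\ \max_r\big(R(z,r)-\kappa c(r)+K_rF(z)\big)\Big\}.
\end{equation}
\end{lem}

\begin{pf}
For 1, sum the inequality along the burst and take expectations. For 2, iterate the right side of (\ref{bell}), starting from $0$. The iterates are continuous and increase. Each is, at every $z$, the value of $\E\sum_{n<N}R-\kappa\Pi$ for some burst from $z$, and so is at most $H$. Their limit solves (\ref{bell}).
\end{pf}

For a recurrent Markov chain, truncation shows that bounded subharmonic functions are constant. The following result is a quantitative form of that argument for controlled chains with costs.

\begin{pro}\label{rigid}
Let $u$ be bounded and Borel with $u\le\M u$, and put $\delta=(1+\osc u)/G$. There is a function $\bar u$ on $\R^d$ such that, for all $i$, $r\in M_i$, $x$ and $x'$,
\begin{gather}
|\bar u(x)-\bar u(x')|\le C\delta\,(1+|x-x'|),\label{r1}\\
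\int_{x+B}|u(i,y)-\bar u(x)|\,dy\le C\delta,\label{r2}\\
|K_ru(i,x)-\bar u(x)|\le C\delta.\label{r3}
\end{gather}
The constant $C$ depends only on the data of Hypothesis 2.
\end{pro}

\begin{pf}
By Lemma \ref{blocks}, $\kappa\le C\delta$.

1. Since $\sum_ja^r_j=1$, there are a burst and a technology $j_*$ with
\begin{equation}\label{ref}
\E\sum_{n<N}a^{r_n}_{j_*}\1_B(Y_n)\ge\frac{G\,(1+\kappa\Pi)}{2|U|}.
\end{equation}
Let $B'=[-2,2]^d$. Let $\bar u(x)$ be the mean of $u(j_*,\cdot)$ on $x+B'$, and put
\[
I(x)=\int_{x+B'}|u(j_*,y)-\bar u(x)|\,dy .
\]
Fix $x$, and write $t=\bar u(x)$ and $w=\max(u,t)$. We have
\[
K_rw=K_ru+K_r(t-u)^+=t+K_r(u-t)^+ .
\]
Using the first expression where $u\ge t$ and the second where $u<t$, we get
\[
\kappa c(r)+K_rw-w\ge\min\{K_r(t-u)^+,\,K_r(u-t)^+\}.
\]
Both $(t-u)^+$ and $(u-t)^+$ have integral $I(x)/2$ on $\{j_*\}\times(x+B')$. All the densities are at least some $p_0>0$ on $[-3,3]^d$. The right side is therefore at least $\frac12p_0a^r_{j_*}I(x)$ on $U\times(x+B)$, and it is nonnegative elsewhere. Apply Lemma \ref{dual}.1 to $w$ and to the burst (\ref{ref}) translated by $x$. Since $\osc w\le\osc u$, this gives $I(x)\le C\delta$ for every $x$.

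2. If $|x-x'|\le1$, the cubes $x+B'$ and $x'+B'$ share a volume at least $1$, so $|\bar u(x)-\bar u(x')|\le I(x)+I(x')$. This proves (\ref{r1}). We also have (\ref{r2}) for $i=j_*$.

Let $p$ be any of the densities. By (\ref{r1}) and Hypothesis 2(ii),
\begin{equation}\label{s1}
\int|\bar u(x+y)-\bar u(x)|\,p(y)\,dy\le C\delta .
\end{equation}
If (\ref{r2}) holds for a technology $j$, then summing over unit cubes gives
\begin{equation}\label{s2}
\int|u(j,x+y)-\bar u(x)|\,p(y)\,dy\le C\delta\sum_{l\in\mathbb Z^d}(1+|l|)\sup_{l+B}p\le C\delta .
\end{equation}

3. Put $s_i=\sup_x(u(i,x)-\bar u(x))$, which is finite. Use $u\le\M u$ with the action $r(i)$, then (\ref{s2}) for $j_*$ and (\ref{s1}) for the other technologies:
\[
s_i\le C\delta+\sum_{j\ne j_*}a_j^{r(i)}s_j .
\]
An irreducible stochastic matrix with one column replaced by zeros has spectral radius less than $1$. Hence $s_i\le C_1\delta$ for all $i$.

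4. The function $g(i,x)=\bar u(x)+C_1\delta-u(i,x)$ is nonnegative. By $u\le\M u$ and (\ref{s1}), it satisfies $K_{r(i)}g(i,y)\le g(i,y)+C\delta$. Integrating over $y\in x+B$ yields
\[
p_0\,a_j^{r(i)}\int_{x+B}g(j,y)\,dy\le\int_{x+B}g(i,y)\,dy+C\delta .
\]
The integral of $g(j_*,\cdot)$ over $x+B$ is at most $C\delta$ by step 2. By irreducibility the same is true for every technology. This proves (\ref{r2}), and (\ref{r3}) follows from (\ref{s2}).
\end{pf}

\subsection{The problem near a peak}

Put $L_k=\frac12\tr(\Sigma_kD^2)$. There is a unique positive definite matrix $P_k$ such that
\[
P_k+\frac{2P_k\Sigma_kP_k}{t_k}=Q_k,\qquad t_k=\tr(\Sigma_kP_k).
\]
Indeed, let $q_l$ be the eigenvalues of $\Sigma_k^{1/2}Q_k\Sigma_k^{1/2}$. The matrix $\Sigma_k^{1/2}P_k\Sigma_k^{1/2}$ must have the same eigenvectors, with eigenvalues $t_ke_l$, where $e_l+2e_l^2=q_l/t_k$. The condition $\sum e_l=1$ determines $t_k$ by monotonicity. As in \cite{AW,AMS}, we consider
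\[
\El_k=\{y^TP_ky<1\},\qquad v_k(y)=\frac{\big((1-y^TP_ky)^+\big)^2}{2t_k}.
\]
The function $v_k$ is $C^{1,1}$, and differentiation gives $L_kv_k=(y^TQ_ky-1)\1_{\El_k}$. If $V_d$ is the volume of the unit ball, its integral is
\[
A_k=\int v_k=\frac{4V_d}{(d+2)(d+4)\,t_k\sqrt{\det P_k}} .
\]
For $d=1$ we have $P_k=Q_k/3$ and $A_k=8\sqrt3/(5\Sigma_kQ_k^{3/2})$. Let $\mu_k^*$ be the probability with density proportional to $(1-y^TP_ky)^+$.

\begin{lem}\label{cell}
Let $\mu$ be a finite measure on $\R^d$ with a finite second moment, and put
\[
s_k(\mu)=\sup\Big\{-\int L_k\varphi\,d\mu:\ \varphi\in C_c^\infty,\ \varphi\ge0,\ \int\varphi\le1\Big\}.
\]
Then $\int y^TQ_ky\,d\mu+A_ks_k(\mu)\ge\mu(\R^d)$. Equality implies that $\mu$ is a multiple of $\mu_k^*$.
\end{lem}

\begin{pf}
We drop the index $k$ and may assume that $s=s(\mu)$ is finite. Then $s+L\mu$ is a nonnegative distribution, hence a Radon measure. For a mollification $\mu^\eps$ of $\mu$, integration by parts gives
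\[
\int(y^TQy-1)\,\mu^\eps+As=\int_{\El^c}(y^TQy-1)\,\mu^\eps+\int v\,(s+L\mu^\eps).
\]
Since $Q-P$ is positive definite, $y^TQy-1$ has a positive lower bound on $\El^c$. Both terms on the right are thus nonnegative, and the inequality follows as $\eps\to0$.

In case of equality both terms tend to $0$. Then $\mu$ is carried by $\overline\El$, and so is the signed measure $L\mu$. Moreover $L\mu=-s$ in $\El$. Given a smooth $\varphi$, solve $-Lw=\varphi$ in $\El$ with $w=0$ on $\partial\El$, and extend $w$ to a function in $C_c^\infty(\R^d)$. Then
\[
\int\varphi\,d\mu=-\int w\,d(L\mu)=s\int_\El w=\frac st\int_\El\varphi(y)\,(1-y^TPy)\,dy .
\]
The last step is Green's formula, with $-L(1-y^TPy)=t$.
\end{pf}

\begin{defn}\label{index}
The yield of an action is the weighted density with which it lands on the peaks:
\[
\theta((i,x),r)=\sum_kA_k\,a^r_{i_k}\,p^r_{i_k}(x_k-x).
\]
We put
\[
\Gamma_H=\|\theta\|_H,\qquad\lambda_H=\Gamma_H^{-2/(d+4)},\qquad\Gamma_*=\lim_{\kappa\to0}\kappa\Gamma_H .
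\]
\end{defn}

The product $\kappa\Gamma_H$ is a nonincreasing function of $H/\kappa$. So the limit $\Gamma_*$ exists and does not depend on $H$.

To compare a point mass with a small bump, we introduce for $\eta\le\eta_0$ the continuous function
\[
\Omega_\eta(x)=\sup\big\{|p^r_{i_k}(x_k-x+w)-p^r_{i_k}(x_k-x)|:\ |w|\le2\eta,\ \text{all }r,k\big\}.
\]
Let $\varphi\ge0$ be bounded and supported within distance $\eta$ of the peaks, with integral $m_k$ on $N_k$. For $|y|\le\eta$ we then have
\begin{equation}\label{bump}
\Big|K_r\varphi(i,x)-\sum_km_k\,a^r_{i_k}\,p^r_{i_k}(x_k-x-y)\Big|\le\Omega_\eta(x+y)\sum_km_k .
\end{equation}

\begin{lem}\label{compare}
For fixed $H$ we have $\Gamma_H\asymp G$, and $\sup_\kappa\|\Omega_\eta\|_H/\Gamma_H\to0$ as $\eta\to0$. In particular, $\Gamma_*>0$ if and only if $G_n\asymp n$.
\end{lem}

\begin{pf}
By (\ref{elem}), $\Gamma_H\le CG$ and we may take $H=1$. Apply Lemma \ref{dual}.2 to $R=\theta/\Gamma_1$, and put $u=-F$. Then $\osc u\le1$ and
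\[
\theta(z,r)/\Gamma_1\le\kappa c(r)+K_ru(z)-u(z).
\]
In particular $u\le\M u$. Choose $i$ with $a^{r(i)}_{i_1}>0$, take $r=r(i)$, and integrate over $z\in\{i\}\times B$. The left side is at least $1/(C\Gamma_1)$. The right side is at most $C/G$ by Proposition \ref{rigid}. Thus $G\le C\Gamma_1$.

By Hypothesis 2 and dominated convergence, $\sum_l\sup_{l+B}\Omega_\eta\to0$. The second assertion now follows from (\ref{elem}), and the last from Lemma \ref{blocks}.
\end{pf}

\section{The optimal strategy for small costs}

Write $\psi=\M\ell_\kappa$ for the loss after an immediate impulse. Proposition \ref{rigid}, applied to $\ell_\kappa$, gives
\begin{equation}\label{flat}
|\psi(i,x)-\psi(z_1)|\le C(1+|x|)/G .
\end{equation}
For small $\lambda>0$, define $v^\lambda(i_k,x)=\lambda^2v_k((x-x_k)/\sqrt\lambda)$ on $N_k$, and $v^\lambda=0$ elsewhere. Its integral on $N_k$ is $A_k\lambda^{(d+4)/2}$.

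\begin{lem}\label{wait}
Fix $\eps>0$. Along a sequence $\kappa\to0$, suppose that $\lambda\to0$ and $\beta\psi(z_1)\ge(1+\eps)\lambda$. Then eventually $\psi-\ell_\kappa\ge(v^\lambda-C/G)^+$.
\end{lem}

\begin{pf}
Since $\psi\ge\ell_\kappa$, it suffices to consider $z=(i_k,x_k+\sqrt\lambda\,y)$ with $y\in\El_k$. Uniformly on this ellipsoid,
\[
h=\lambda\,y^TQ_ky+o(\lambda),\qquad Lv^\lambda-\beta v^\lambda=\lambda(y^TQ_ky-1)+o(\lambda).
\]
So eventually $\beta v^\lambda-Lv^\lambda\le\beta\psi(z_1)-h$ there. Let $\tau$ be the exit time from the ellipsoid. By It\^o's formula,
\[
v^\lambda(z)\le\E_z\int_0^\tau e^{-\beta t}\big(\beta\psi(z_1)-h(Z_t)\big)dt .
\]
Using $\ell_\kappa=T\psi$ and (\ref{flat}), we obtain
\[
\ell_\kappa(z)\le\E_z\Big[\int_0^\tau e^{-\beta t}h(Z_t)\,dt+e^{-\beta\tau}\psi(z_1)\Big]+\frac CG\le\psi(z_1)-v^\lambda(z)+\frac CG .
\]
A second use of (\ref{flat}) replaces $\psi(z_1)$ by $\psi(z)$.
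\end{pf}

\begin{pro}\label{upper}
If $G_n\to\infty$, then $\beta\ell_\kappa(z)\le(1+o(1))\lambda_{H_+}$, locally uniformly in $z$.
\end{pro}

\begin{pf}
1. Fix $H$ such that $\sup\psi\le H$ for all small $\kappa$. We claim that $\beta\psi(z_1)\le(1+o(1))\lambda_H$. Otherwise there are $\eps>0$ and a sequence $\kappa\to0$ along which $\beta\psi(z_1)\ge(1+\eps)\lambda$, with $\lambda=(1+\eps)\lambda_H$.

Put $m=\lambda^{(d+4)/2}$. By Lemma \ref{compare}, $1/G\asymp m=o(\lambda^2)$. The function $\varphi=(v^\lambda-C/G)^+$ of Lemma \ref{wait} therefore has integral $(1-o(1))mA_k$ on $N_k$. For every action,
\[
\psi\le\kappa c(r)+K_r\ell_\kappa\le\kappa c(r)+K_r\psi-K_r\varphi .
\]
As $0\le\psi\le H$, Lemma \ref{dual}.1 shows that the function $(z,r)\mapsto K_r\varphi(z)$ has index $\|\cdot\|_H$ at most $1$. By (\ref{bump}), with $y=0$ and $\eta=C\sqrt\lambda$,
\[
(1-o(1))\,m\theta\le K_r\varphi+Cm\,\Omega_\eta .
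\]
Taking indices and using Lemma \ref{compare} gives $(1-o(1))\,m\Gamma_H\le1$. This contradicts $m\Gamma_H=(1+\eps)^{(d+4)/2}$.

Since $\ell_\kappa\le\psi$ and $1/G=o(\lambda_H)$, the claim and (\ref{flat}) give $\beta\ell_\kappa\le(1+o(1))\lambda_H$ locally uniformly.

2. Step 1 applies with $H=1+\|h\|_\infty/\beta$. Hence $\ell_\kappa\to0$ locally uniformly. Let $j$ attain the minimum that defines $H_+$. From $(i,x)$, apply the actions $r(\cdot)$ at time $0$ until technology $j$ is reached, and never intervene again. The expected cost is $O(\kappa)$, and the law of the total jump does not depend on $x$. The coefficients are bounded, so the expected running loss has upper limit at most $H_+$ as $|x|\to\infty$. That running loss does not depend on $\kappa$.

It follows that $\limsup_{\kappa\to0}\sup\ell_\kappa\le H_+$, and the same holds for $\psi$. Step 1 thus applies to every $H>H_+$. We let $H$ decrease to $H_+$ and use (\ref{elem}).
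\end{pf}

For a strategy $\alpha$ and $\lambda>0$, let $\mu_k^{\alpha,\lambda}$ be the image of the restriction of $\nu^\alpha$ to $N_k$ under the map $x\mapsto(x-x_k)/\sqrt\lambda$.

\begin{pro}\label{lower}
Consider a sequence $\kappa\to0$. If $G_n\to\infty$, let $\lambda=\lambda_{H_-}$. If $G_n$ is bounded, let $\lambda$ be any positive sequence tending to $0$. Let $\alpha_\kappa$ be strategies from a fixed state $z$ such that $\beta J_\kappa(\alpha_\kappa)/\lambda\to\Lambda<\infty$. Along a subsequence, the measures $\mu_k^{\alpha_\kappa,\lambda}$ converge weakly to measures $\mu_k$ with $\sum_k\mu_k(\R^d)=1$, and
\begin{equation}\label{liminf}
\Lambda\ge\sum_k\Big(\int y^TQ_ky\,d\mu_k+A_ks_k(\mu_k)\Big)\ge1 .
\end{equation}
\end{pro}

\begin{pf}
1. Write $\nu=\nu^{\alpha_\kappa}$. Since $\int h\,d\nu\le C\lambda$, the mass of $\nu$ outside $\bigcup N_k$ tends to $0$, and the rescaled measures have bounded second moments. This gives the subsequence. The second inequality in (\ref{liminf}) is Lemma \ref{cell}.

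2. Fix $\eps\in(0,1)$ and functions $\varphi_k\in C_c^\infty$ with $\varphi_k\ge0$ and $\int\varphi_k\le A_k$. Put $m=\lambda^{(d+4)/2}$ and $H=(1-\eps)H_-$. Define
\[
\varphi(i_k,x)=(1-\eps)^2\lambda^2\varphi_k\big((x-x_k)/\sqrt\lambda\big)\ \text{ on }N_k,\qquad\varphi=0\ \text{ elsewhere},
\]
\[
R=(1-\eps)^2m\Big(\theta+\Omega_\eta\sum_kA_k\Big),
\]
where $\eta>0$ will be fixed independently of $\kappa$. By (\ref{bump}), for small $\kappa$,
\begin{equation}\label{dom}
K_r\varphi(i,x)\le R((i,x+y),r)\qquad(|y|\le\eta).
\end{equation}

3. We claim that, for suitable $\eta$ and small $\kappa$, equation (\ref{bell}) has a solution with
\begin{equation}\label{Fosc}
0\le F\le H,\qquad|F(i,x)-F(i',x')|\le Cm\,(1+|x-x'|).
\end{equation}

Suppose first that $G_n\to\infty$. Then $m=1/\Gamma_{H_-}\asymp1/G$, and $(1-\eps)^2m\Gamma_H\le1-\eps$ by (\ref{elem}). By Lemma \ref{compare} we can fix $\eta$ so that $\|R\|_H\le1$. Lemma \ref{dual}.2 provides $F$. The function $u=-F$ satisfies $u\le\M u$, so Proposition \ref{rigid} applies to it. Since $R$ and $\kappa$ are $O(m)$, equations (\ref{bell}) and (\ref{r3}) give $|F(i,x)-\max(0,-\bar u(x))|\le Cm$. Now (\ref{Fosc}) follows from (\ref{r1}).

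Suppose next that $G_n$ is bounded, and take $\eta=\eta_0$. Summing over unit cubes shows that every burst collects an expected sum of $R$ at most $Cm$. Lemma \ref{dual}.2, with $Cm$ in place of $H$, gives $0\le F\le Cm$. This again proves (\ref{Fosc}).

4. Let $\widetilde F$ be the convolution of $F$ in $x$ with a fixed smooth probability density supported in $\{|y|\le\eta\}$. Put $g=\widetilde F(z_1)-\widetilde F$. By (\ref{Fosc}) and Hypothesis 1,
\begin{equation}\label{gb}
g\le H,\qquad|g|\le Cm(1+|x|),\qquad|Lg|\le Cm .
\end{equation}
By (\ref{bell}) and (\ref{dom}),
\[
F(i,x+y)\ge K_r\varphi(i,x)-\kappa c(r)+K_rF(i,x+y)\qquad(|y|\le\eta).
\]
The operator $K_r$ commutes with translations. Averaging in $y$ therefore gives $g\le\kappa c(r)+K_r(g-\varphi)$. Since $\varphi\ge0$, the smooth function $w=g-\varphi$ satisfies $w\le\M w$.

5. We apply (\ref{verif}) to $w$. The terms $w(z)$, $Lg$ and $\beta\varphi$ are $o(\lambda)$. Since $H<H_-$, we have $h-\beta g\ge0$ outside a fixed ball, which we may take to contain all the $N_k$. Inside this ball, $g=o(\lambda)$ by (\ref{gb}). Therefore
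\[
\beta J_\kappa(\alpha_\kappa)\ge\sum_k\int_{N_k}(h-L\varphi)\,d\nu-o(\lambda).
\]
At $x=x_k+\sqrt\lambda\,y$, the nonnegative function $h/\lambda$ tends to $y^TQ_ky$ locally uniformly, and $L\varphi/\lambda$ tends to $(1-\eps)^2L_k\varphi_k$ uniformly. Hence
\[
\Lambda\ge\sum_k\int\big(y^TQ_ky-(1-\eps)^2L_k\varphi_k\big)\,d\mu_k .
\]
We let $\eps\to0$ and take the supremum over each $\varphi_k$.
\end{pf}

\begin{thm}\label{main}
Assume Hypotheses 1, 2 and 3, and fix a state $z$.\\
1. If $G_n$ is bounded, then $\inf_\kappa\ell_\kappa(z)>0$.\\
2. If $G_n\to\infty$, then as $\kappa\to0$,
\[
(1-o(1))\,\lambda_{H_-}\le\beta\ell_\kappa(z)\le(1+o(1))\,\lambda_{H_+} .
\]
In both cases, $\ell_\kappa(z)\asymp(G_{\lceil1/\kappa\rceil})^{-2/(d+4)}$.\\
3. If $G_n\to\infty$ and $H_-=H_+=H$, then
\[
\beta\ell_\kappa(z)\sim\Gamma_H^{-2/(d+4)} .
\]
If $G_n\asymp n$, then $\beta\ell_\kappa(z)\sim(\kappa/\Gamma_*)^{2/(d+4)}$, whether or not $H_-=H_+$.
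\end{thm}

\begin{pf}
The loss is nondecreasing in $\kappa$. If $G_n$ were bounded and $\ell_\kappa(z)\to0$, we could apply Proposition \ref{lower} to $\widehat\alpha_\kappa$ with $\lambda=\kappa+2\beta\ell_\kappa(z)$. Along a subsequence we would have $\Lambda\le1/2$, contrary to (\ref{liminf}). This proves 1.

Assertion 2 combines Propositions \ref{upper} and \ref{lower}. The order follows from Lemmas \ref{blocks} and \ref{compare}. For 3, it remains to note that $G_n\asymp n$ gives $\Gamma_*>0$, and then $\Gamma_H\sim\Gamma_*/\kappa$ for every $H$.
\end{pf}

\begin{thm}\label{strategy}
Assume Hypotheses 1, 2 and 3 and one of the two conditions of Theorem \ref{main}.3. Put $\lambda=\lambda_{H_-}$ and fix a state $z$.\\
1. For each $t\in(0,1)$ and all small $\kappa$, the continuation set $C_\kappa$ contains the ellipsoids $\{i_k\}\times(x_k+t\sqrt\lambda\,\El_k)$.\\
2. Let $\alpha_\kappa$ be strategies from $z$ with $J_\kappa(\alpha_\kappa)\sim\ell_\kappa(z)$, for instance optimal ones. Then $\sum_k\nu^{\alpha_\kappa}(N_k)\to1$, and
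\[
\mu_k^{\alpha_\kappa,\lambda}-\nu^{\alpha_\kappa}(N_k)\,\mu_k^*\longrightarrow0\quad\text{weakly, for each }k.
\]
3. If $G_n\asymp n$, the share of $\ell_\kappa(z)$ that an optimal strategy pays in intervention costs tends to $2/(d+4)$.
\end{thm}

\begin{pf}
1. We have $\beta\psi(z_1)\ge\beta\ell_\kappa(z_1)\sim\lambda$. So Lemma \ref{wait} applies with $t\lambda$ in place of $\lambda$. On the stated ellipsoids, $v^{t\lambda}\ge C^{-1}\lambda^2$, whereas $1/G=o(\lambda^2)$.

2. Along any sequence $\kappa\to0$, Proposition \ref{lower} applies with $\Lambda=1$. Each limit $\mu_k$ then gives equality in Lemma \ref{cell}, and so is a multiple of $\mu_k^*$.

3. Let $S_\kappa$ be this share. Using the same strategy at cost level $t\kappa$ gives $\ell_{t\kappa}\le\ell_\kappa(1+(t-1)S_\kappa)$. By Theorem \ref{main}.3, $(t-1)S_\kappa\ge t^{2/(d+4)}-1-o(1)$. We let $t\to1$ from each side.
\end{pf}

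We now compute the index in two families of examples.

\begin{cor}\label{walk}
Under Hypotheses 1, 2 and 3, suppose that there is one technology, one action with $c=1$, and one peak with weight $A=A_1$. Suppose that $H_-=H_+=H$.\\
1. If $d=1$ and the jump is centred with finite variance $S$, then
\[
\beta\ell_\kappa(z)\sim\big(4SH\kappa/A^2\big)^{1/5}.
\]
2. If $d=2$ and the jump is centred with finite covariance matrix $S$, then
\[
\beta\ell_\kappa(z)\sim\Big(\frac{2\pi H\sqrt{\det S}}{A\log(1/\kappa)}\Big)^{1/3}.
\]
3. If $d=1$ and the jump is symmetric stable of index $\gamma\in(1,2)$, then $\ell_\kappa(z)\asymp\kappa^{2(\gamma-1)/(5\gamma)}$.\\
4. If $d\ge3$, or if the jump is not centred, the loss does not tend to $0$.
\end{cor}

\begin{pf}
Let $\Delta$ be the jump and $p$ its density.

1. The function $\chi(x)=\E|x+\Delta|-|x|$ is nonnegative, continuous and monotone on each half-line, and its integral is $S$. By Wald's identity, every burst satisfies
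\[
\E\sum_{n<N}\chi(Y_n)=\E|Y_N|-|Y_0|\le\sqrt{S\,\E N}.
\]
Hence $\|\chi\|_H\le\frac12\sqrt{S/(H\kappa)}$.

Now start at $0$ and stop on leaving $(-l,l)$, where $l=\sqrt{SH/\kappa}$. The expected sum is at least $l$. For every $\eps>0$, the last jump has second moment at most $\eps^2l^2+\E N\,\E[\Delta^2;|\Delta|>\eps l]$. Wald's identity then gives $S\,\E N\le(1+o(1))l^2$. Thus $\|\chi\|_H\sim\frac12\sqrt{S/(H\kappa)}$, and $G\to\infty$ by (\ref{elem}).

Take any sequence of bursts with $\kappa\to0$, and consider the measures
\[
\mu=\frac{\E\sum_{n<N}\delta_{Y_n}}{G\,(H+\kappa\Pi)} .
\]
Their masses on unit intervals are uniformly bounded, and $\mu-\mu*p$ has total variation at most $2/(GH)$. Every vague limit therefore solves $\mu=\mu*p$ and has a bounded continuous density. By the Choquet--Deny theorem \cite{CD}, such a density is constant when $p>0$.

The function $\theta-(A/S)\chi$ is continuous, has integral $0$, and its suprema in absolute value on unit intervals are summable. So its integral against $\mu$ tends to $0$, uniformly over bursts. This gives $\Gamma_H=(A/S)\|\chi\|_H+o(G)$. By Lemma \ref{compare}, $\Gamma_H\sim A/(2\sqrt{SH\kappa})$.

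2. By the local limit theorem for bounded densities \cite[\S19]{BR}, both $p^{*n}(0)$ and $\sup p^{*n}$ are equivalent to $1/(2\pi n\sqrt{\det S})$. The largest expected yield $y_n$ in $n$ steps is thus equivalent to $A\log n/(2\pi\sqrt{\det S})$. Cutting a burst into blocks of length $n=\lceil H/\kappa\rceil$ gives $\Gamma_H\le y_n/H$. Taking $N=n=\lceil\eps/\kappa\rceil$ gives $\Gamma_H\ge y_n/(H+\eps+\kappa)$. Hence $\Gamma_H\sim A\log(1/\kappa)/(2\pi H\sqrt{\det S})$.

3. Scaling gives $G_n\asymp\sum_{1\le l\le n}l^{-1/\gamma}\asymp n^{1-1/\gamma}$.

4. The random walk is transient, so $G_n$ is bounded.
\end{pf}

\begin{cor}\label{gaussian}
Assume Hypotheses 1 and 3, with the Gaussian jumps of Example \ref{gauss}.\\
1. If $0$ is interior to $D$, then $\Gamma_*>0$ and $\beta\ell_\kappa(z)\sim(\kappa/\Gamma_*)^{2/(d+4)}$.\\
2. If $0\notin D$, or if $D=\{0\}$ and $d\ge3$, the loss does not tend to $0$.\\
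3. If $d=2$ and $D=\{0\}$, then $\ell_\kappa(z)\asymp(\log(1/\kappa))^{-1/3}$ as $\kappa\to0$.\\
4. If $d=1$ and $0$ is an endpoint of $D$, then $\ell_\kappa(z)\asymp\kappa^{1/5}$.\\
5. Let $d=2$, and let $\mathcal T$ be a closed sector with apex $0$ and angle $\omega\in(0,\pi]$. If $D\subset\mathcal T$ and $D$ coincides with $\mathcal T$ near $0$, then
\[
\ell_\kappa(z)=\kappa^{\gamma/6+o(1)},\qquad\gamma=\frac{\pi}{2\pi-\omega}.
\]
\end{cor}

\begin{pf}
By Theorem \ref{main}, it suffices to estimate $G_n$ or $G$. Write $Y_n=Y_0+m_0+\dots+m_{n-1}+X_n$, where $m_l\in D$ are the chosen means and $X$ is a standard Gaussian random walk.

1. Choose the mean $-\eps x/|x|$ at $x\ne0$, with $\eps>0$ small. The expected increment of $|Y_n|$ is at most $-\eps/2$ outside a fixed ball, and it is bounded inside. Starting from $0$, the ball is therefore visited at least $n/C$ times on average in $n$ steps. It is covered by finitely many unit cubes, so $G_n\asymp n$.

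2 and 3. If $0\notin D$, there are a unit vector $e$ and $\eps>0$ with $e\cdot m\ge\eps$ on $D$. With positive probability, $\eps l+e\cdot X_l>\sqrt d$ for all $l\ge1$. Each visit to $B$ is thus the last one with conditional probability at least $C^{-1}$, and $G_n$ is bounded. If $D=\{0\}$, then $G_n\asymp\sum_{1\le l\le n}l^{-d/2}$.

4 and 5, upper bound on $G_n$. In case 4, let $\mathcal T$ be a half-line with endpoint $0$ that contains $D$, and put $\gamma=1$. In both cases, choose $e$ such that the ball of centre $e$ and radius $\sqrt d$ lies in $\mathcal T$. The sum of the means belongs to $\mathcal T$. So if $Y_j$ and $Y_{j+l}$ are both in $B$, then $X_{j+l}-X_j\in e-\mathcal T$.

With positive probability, the first increment $X_{j+1}-X_j$ lies in $2e+\mathcal T$. A Brownian motion started at $2e$ avoids the cone $e-\mathcal T$ until time $n$ with probability at least $C^{-1}n^{-\gamma/2}$. This is the reflection principle for $d=1$, and the exit time estimate of \cite{BS} for $d=2$. Moving the starting point by an element of $\mathcal T$ can only increase this probability. Each visit is therefore the last one before step $n$ with conditional probability at least $C^{-1}n^{-\gamma/2}$. Hence $G_n\le Cn^{\gamma/2}$.

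4 and 5, lower bound. In case 4, the constant choice $m=0$ gives $G_n\ge C^{-1}\sqrt n$. In case 5 we use a homogeneous Lyapunov function, as in \cite{AIM}. Measure the polar angle $\vartheta$ from the axis of $\mathcal T$, and fix $0<\gamma'<\gamma''<\gamma$. The function $\cos(\gamma''\vartheta)$ is positive for $|\vartheta|\le\pi-\omega/2$. Extend it to a smooth positive function $\phi$ on the circle, and put $\Phi(x)=|x|^{\gamma'}\phi(\vartheta)$.

Outside $-\mathcal T$, choose $m=0$. There the Laplacian of $\Phi$ equals $(\gamma'^2-\gamma''^2)\Phi/|x|^2$. At $x\ne0$ in $-\mathcal T$, choose $m=-\eps x/|x|$, which is in $D$ for small $\eps$. There $m\cdot\nabla\Phi=-\eps\gamma'\Phi/|x|$. By Taylor's formula, the expected increment of $\Phi$ is at most $-C^{-1}|x|^{\gamma'-2}$ outside a fixed disc, and it is bounded inside.

Start at $0$ and stop when $|Y_N|\ge l=\kappa^{-1/2}$. Since $\Phi(Y_N)\ge C^{-1}l^{\gamma'}$, optional stopping and Fatou's lemma show that the mean number of visits to the fixed disc is at least
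\[
C^{-1}\big(l^{\gamma'}+l^{\gamma'-2}\,\E N\big)\ge C^{-1}\kappa^{-\gamma'/2}(1+\kappa\Pi).
\]
Thus $G\ge C^{-1}\kappa^{-\gamma'/2}$ for every $\gamma'<\gamma$, with $C$ depending on $\gamma'$.
\end{pf}

\section{Comparison of hypotheses}

Hypotheses 1 and 2(iii) of \cite{Am} ask for compact sets of jump laws and for kernels that turn bounded Borel functions into continuous ones. Our Hypothesis 2 implies both properties and is more restrictive. Positivity of the densities is used in steps 1 and 4 of Proposition \ref{rigid}, and the tail bound in step 2. Invariance under translations lets one burst serve at every position. It also lets us smooth the function $F$ in Proposition \ref{lower} without differentiating the densities. We need no counterpart of Hypothesis 3 of \cite{Am}, which involves the unknown value function.

The strategies of \cite{Am} repeat one stopping rule and one kernel, and their impulse times increase strictly. J.P. Lepeltier and B. Marchal \cite{LM} exclude simultaneous impulses by conditions on the kernels and costs. We optimize over all adapted strategies whose impulse times tend to infinity, and we let the firm correct a failed jump at once.

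As in \cite{Am}, the profit is bounded and continuous. Our Hypothesis 3 adds that its maximum is attained at nondegenerate peaks. It therefore excludes the increasing arctangent profit of that paper, although the diffusions, jumps and costs of the same example are covered.

With exact jumps, as in \cite{Di,AW,AMS}, the firm returns to the centre of the ellipsoid. The size of the ellipsoid is then found by equating the \emph{height} of $v^\lambda$, of order $\lambda^2$, with the cost of one jump. Here the landing point is almost uniform on the ellipsoid, and it is the \emph{integral} of $v^\lambda$, of order $\lambda^{(d+4)/2}$, that enters the balance. This explains the exponent in (\ref{order}). The works \cite{AMS,CRT} allow a moving target with random characteristics, which we do not consider.

\section{Conclusion}

Under our three hypotheses, the order of the loss caused by a small cost is determined by the dimension and by the number of returns that the jumps alone can produce. When $G_n\asymp n$, or when $G_n\to\infty$ and $H_-=H_+$, the diffusions and the profit enter the leading term only through the positions and weights of the peaks and the loss at infinity. In these cases the rescaled optimal position has a parabolic density around each peak, whatever the jump laws.

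Our proofs do not cover jump laws that depend on the position, densities that vanish on open sets, or unbounded profits. It would be interesting to know how far Proposition \ref{rigid} extends to these situations.

\end{document}
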